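# Simultaneous functional estimation of extreme conditional expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of extreme conditional expectiles given a functional covariate are known to be asymptotically Gaussian at one fixed curve. We determine at how many curves this is true at once. We consider heavy tails with finite variance and a negligible smoothing bias, and write $k$ for the local number of tail observations. Take polynomially many curves and levels, with limited overlap between smoothing windows and enough moments in the left tail. The joint Gaussian approximation then holds if and only if the expected number of responses exceeding $\sqrt{k\log k}$ times their conditional expectile tends to zero. For $N$ disjoint windows and Pareto-like tails of index $\gamma<1/2$, this means $N=o(k^{1/(2\gamma)-1}(\log k)^{1/(2\gamma)})$. If the left tail has more than two moments, capping the responses restores the same approximation for up to $\exp(k^\kappa)$ curves with arbitrary overlap, for an explicit range of $\kappa>0$. Under a further second-order condition, this yields asymptotically exact simultaneous confidence intervals for extrapolated expectiles.

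**Keywords.** Expectiles, extrapolation, functional kernel estimator, heavy tails, high-dimensional central limit theorem, simultaneous inference.

## 1 Introduction

Expectiles are the least squares counterparts of quantiles (Newey and Powell, 1987). They react to the size of large losses as well as to their frequency, which explains their appeal as risk measures. Their estimation at high levels under heavy tails was studied by Daouia et al. (2018), and by Padoan and Stupfler (2022) for a fixed number of margins. Finite-dimensional covariates were brought in by Girard et al. (2022b) and, for mixing data, by Daouia et al. (2023).

Girard, Stupfler and Usseglio-Carleve (2022a), henceforth GSU, treat a functional covariate. Their Theorem 1 gives the joint asymptotic normality of finitely many intermediate expectile estimators and one quantile estimator at a single curve, when the tail index is below $1/2$. Their Theorem 2 extrapolates these estimators. Like the other regression results above, both are pointwise. In applications, including that of GSU, the estimator is computed at every observed curve and the values are compared. This calls for the joint law of a growing number of estimators.

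Simultaneous bands exist for expectile regression at a fixed level in finite dimension (Chao et al., 2017) and for time-varying tails (Li and Peng, 2026). We know of no such result for extreme conditional expectiles. Here we extend Theorem 1 of GSU to a growing family of curves and levels, and find the exact point at which it stops being true. Our characterization assumes a family of polynomial size, a negligible bias, limited overlap and a left tail moment condition. We then modify the estimator so that the same Gaussian approximation holds for much larger families.

The closest general results concern sample means. With $q$ moments, the central limit theorem over rectangles can break down near dimension $n^{q/2-1}$ (Zhang and Wu, 2017; Kock and Preinerstorfer, 2024). Sharp worst-case bounds have been obtained recently (Chernozhukov et al., 2026; arXiv:2612.19649). Bounds based on moments of the largest coordinate of each summand are informative only if no standardized summand is of order one. Just below our threshold, a diverging number of summands exceed that order. The main work is to show that they almost always fall in windows where they do not matter. The remedy of capping is borrowed from robust mean estimation (Catoni, 2012), where Gaussian approximations are due to Liu and Lopes (2024), Resende (2024) and Kock and Preinerstorfer (2025).

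Section 2 sets out the framework. Section 3 contains the main theorem, Section 4 studies the capped estimator, and Section 5 deals with extrapolation and confidence intervals. The proofs are in the Appendix.

## 2 Notation and assumptions

Let $(X_i,Y_i)$, $1\le i\le n$, take values in $E\times\mathbb R$, where $E$ carries a semi-metric $d$. Given the covariates, the $Y_i$ are independent with survival functions $\bar F(\cdot|X_i)$. We argue conditionally on the $X_i$ and treat them as deterministic. Curves, bandwidths and semi-metric may therefore depend on the covariates, so nearest neighbour bandwidths are allowed. For a random design it suffices, by a subsequence argument, that our assumptions hold in probability.

We estimate $N=N_n$ quantities. The $j$th is specified by a curve $x_j$, a bandwidth $h_j$ and a level $\alpha_j$. The target $\theta_j$ is the conditional expectile $e(\alpha_j|x_j)$ if $j$ belongs to a given set $\mathcal E$, and the conditional quantile $q(\alpha_j|x_j)$ otherwise. Curves may be repeated. Put $\bar F_j=\bar F(\cdot|x_j)$ and
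$$w_{ij}=K\big(d(x_j,X_i)/h_j\big),\qquad W_j=\sum_i w_{ij},\qquad I_j=\{i:d(x_j,X_i)\le h_j\}.$$
We call $I_j$ the $j$th window. Define
$$\psi_j(y,\theta)=\begin{cases}\alpha_j(y-\theta)_+-(1-\alpha_j)(\theta-y)_+,& j\in\mathcal E,\\ \mathbb 1_{\{y>\theta\}}-(1-\alpha_j),& j\notin\mathcal E.\end{cases}$$
The estimators (3.1) and (2.2) of GSU are
$$\hat\theta_j=\inf\Big\{\theta:\sum_i w_{ij}\psi_j(Y_i,\theta)\le0\Big\}.\tag{2.1}$$

The symbols $\asymp$, $O$ and $o$ are uniform in $i$ and $j$, and the constants below do not depend on $n$.

$(\mathcal K)$ $K$ vanishes outside $[0,1]$, and $0<c_1\le K\le c_2<\infty$ on $[0,1]$.

$(\mathcal W)$ $|I_j|\asymp m$ and $1-\alpha_j\asymp p$, where $p=p_n\to0$ and $k=mp\to\infty$.

$(\mathcal T)$ There are $y_0\ge1$, $c_0>0$ and $2<a\le b<\infty$ such that each $\bar F_j$ is continuously differentiable on $[y_0,\infty)$, with $\bar F_j(y_0)\ge c_0$ and
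$$a\le -y\bar F_j'(y)/\bar F_j(y)\le b\qquad(y\ge y_0).$$
For some $r\ge2$, $\mathbb E(Y_-^r|X=x')$ is uniformly bounded over $x'=x_j$ and $x'=X_i$, $i\in I_j$.

Condition $(\mathcal T)$ does not require a tail index to exist. Throughout,
$$L=\log(3N),\qquad \ell=\log(3Nk).$$
Fix $\delta\in(0,1)$. Following GSU, we measure the oscillation of the tail by
$$\omega_j=\max_{i\in I_j}\ \sup_{z\ge(1-\delta)\theta_j}\frac1{\log z}\left|\log\frac{\bar F(z|X_i)}{\bar F_j(z)}\right|.$$

$(\mathcal B)$ $\sqrt{kL}\,B_n\to0$, where
$$B_n=\max_j\omega_j\log(1/p)+\max_{j\in\mathcal E,\ i\in I_j}\frac{|\mathbb E(Y|X=X_i)-\mathbb E(Y|X=x_j)|}{\theta_j}.$$

The last condition is needed only for the sufficiency part of the main theorem. Call $i$ and $i'$ *linked* if $i\in I_j$, $i'\in I_{j'}$ and $I_j\cap I_{j'}\ne\emptyset$ for some $j,j'$.

$(\mathcal O)$ Each observation is linked to at most $mD_n$ observations, itself included, where $D_n=k^{o(1)}$.

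This holds in any space if each window meets at most $k^{o(1)}$ others. It also holds, however dense the $x_j$ are, if every ball of radius $4\max_jh_j$ contains at most $mk^{o(1)}$ covariates.

## 3 Simultaneous intermediate expectile estimation

Let
$$v_j^2=\sum_iw_{ij}^2\operatorname{Var}\psi_j(Y_i,\theta_j),\qquad \xi_{ij}(y)=\frac{w_{ij}\psi_j(y,\theta_j)}{v_j},\qquad S_j=\sum_i\{\xi_{ij}(Y_i)-\mathbb E\xi_{ij}(Y_i)\}.$$
Let $G$ be a centred Gaussian vector with the covariance matrix of $S=(S_j)$. Its variances equal one. With $d_j=1-\alpha_j+(2\alpha_j-1)\bar F_j(\theta_j)$, the standardized errors are
$$T_j=\frac{W_jd_j}{v_j}(\hat\theta_j-\theta_j)\quad(j\in\mathcal E),\qquad T_j=\frac{W_j}{v_j}\{1-\alpha_j-\bar F_j(\hat\theta_j)\}\quad(j\notin\mathcal E).$$
Quantile errors are thus measured on the probability scale. For sequences of random vectors, we write $Z\approx Z'$ if
$$\sup_R|\mathbb P(Z\in R)-\mathbb P(Z'\in R)|\to0,$$
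where $R$ ranges over all rectangles. Finally, with $\max\emptyset=0$, let
$$\Lambda_n=\sum_{i=1}^n\ \max_{j\in\mathcal E:\ i\in I_j}\bar F_j\big(\theta_j\sqrt{k\log k}\big).$$
Up to constants, this is the expected number of responses that exceed $\sqrt{k\log k}$ times the expectile they help to estimate.

**Theorem 1.** *Assume $(\mathcal K)$, $(\mathcal W)$, $(\mathcal T)$, $(\mathcal B)$ and $\log N=O(\log k)$.*

*i) If $T\approx G$, then $\Lambda_n\to0$.*

*ii) Suppose also that $(\mathcal O)$ holds and that*
$$NL^{3r}p^{r-1}k^{1-r/2}\to0.\tag{3.1}$$
*Then $T\approx G$ if and only if $\Lambda_n\to0$.*

Condition (3.1) concerns the left tail only. It is automatic if $N$ is bounded, or if $N\le k^c$ and $r>2c+2$. In particular it is void for responses bounded from below.

Theorem 1 of GSU is the case of a bounded number of levels at one curve $x$, with $m=n\mathbb P(d(x,X)\le h_n)$. Their conditions $\mathcal C_1(\gamma(x))$, $\gamma(x)<1/2$ and $(\mathcal L)$ give $(\mathcal T)$ with $r=2$, so no moment of order $2+\delta$ is needed for $Y_-$. Conditions $(\mathcal O)$, (3.1) and $\Lambda_n\to0$ are then automatic, and the limit of the covariance matrix is the calculation in their Lemma 7.

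In that case $(\mathcal B)$ follows from their bias condition (3.2) together with $\sqrt k\,h_n/e(\alpha_n|x)\to0$. The latter is not displayed in their statement, but their proof discards the corresponding $O(h_n)$ term from their Lemma 3. Some such requirement is unavoidable. If all conditional laws agree above a fixed level, then $\omega_j=0$, while a change of order $h_n$ in the mean still moves the expectile by order $h_n$.

**Corollary 1.** *Under the conditions of Theorem 1 ii), suppose that all targets are expectiles and that $\bar F_j(y)\asymp y^{-1/\gamma}$ for $y\ge y_0$. Then $T\approx G$ if and only if*
$$\frac1m\Big|\bigcup_jI_j\Big|=o\big(k^{1/(2\gamma)-1}(\log k)^{1/(2\gamma)}\big).$$
*For disjoint windows, the left-hand side may be replaced by $N$.*

For still larger families, consistency itself is lost.

**Proposition 1.** *Assume $(\mathcal K)$, $(\mathcal W)$, $(\mathcal T)$ and $(\mathcal B)$. If $\Lambda_n'=\sum_i\max_{j\in\mathcal E:\,i\in I_j}\bar F_j(k\theta_j)$ does not tend to zero, then*
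$$\limsup_{n\to\infty}\mathbb P\Big(\max_{j\in\mathcal E}\hat\theta_j/\theta_j>2\Big)>0.$$

**Example 1.** Let the $X_i$ be independent, with a density bounded above and away from zero on $[0,1]^q$, and let $\bar F(y|x)\asymp y^{-1/\gamma}$ satisfy $(\mathcal T)$. Estimate one expectile at every $X_j$ with a common bandwidth $h$, and suppose $k\asymp nph^q\ge n^c$ for some $c>0$. Then $(\mathcal O)$ holds and $\Lambda_n\asymp np(k\log k)^{-1/(2\gamma)}$. If $B_n$ is at least of order $h$, condition $(\mathcal B)$ forces $k=o((np)^{2/(q+2)})$. When $\gamma>1/(q+2)$, the simultaneous approximation therefore fails for every such bandwidth satisfying $(\mathcal B)$, although the pointwise one only needs $\gamma<1/2$.

## 4 Capped functional expectile estimation

From now on all targets are expectiles. Let $\hat q_j$ be the kernel quantile estimator of level $\alpha_j$ with weights $w_{ij}$. For a sequence $M=M_n$, set
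$$\tilde Y_{ij}=\max\{-M\hat q_j/p,\ \min(Y_i,M\hat q_j)\}.$$
Let $\tilde\theta_j$ be the estimator (2.1) computed from the $\tilde Y_{ij}$, and let $\tilde T_j=W_jd_j(\tilde\theta_j-\theta_j)/v_j$.

**Theorem 2.** *Assume $(\mathcal K)$, $(\mathcal W)$, $(\mathcal B)$ and $(\mathcal T)$ with $r\ge a$. If*
$$M\ell^{5/2}/\sqrt k\to0\qquad\text{and}\qquad\sqrt{k\ell}\,M^{1-a}\to0,\tag{4.1}$$
*then $\tilde T\approx G$. Condition (4.1) holds for $M=\sqrt k/(\ell^{5/2}\log k)$ whenever $\log N\le k^\kappa$ with $\kappa<(a-2)/(5a-4)$.*

The vector $G$ is that of Theorem 1, so capping costs nothing in asymptotic variance. There is no restriction on overlap, and the displayed choice of $M$ does not involve the tail index. Since $a$ may be decreased, any $r>2$ is allowed. We do not claim that the range of $\kappa$ is optimal; the recent bounds mentioned in the Introduction may well enlarge it.

**Example 2.** Let the $X_i$ be independent copies of $X$, with no ties among distances. Suppose that, for small $h$,
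$$\mathbb P(d(x,X)\le h)\ge\exp\{-C_0(\log h)^2\}$$
uniformly over a set $\mathcal S$ with $\mathbb P(X\in\mathcal S)>0$. Assume $(\mathcal T)$ with $r\ge a$, and $B_n=O(\max_jh_j\log(1/p))$, as under uniform versions of the Lipschitz conditions of GSU. Put
$$h=\exp\{-\sqrt{\log n/(2C_0)}\},\qquad m=\lceil1/h\rceil,\qquad p=m^{-1/2}.$$
Use $m$ nearest neighbours at every observed curve in $\mathcal S$. Balls of radius $h$ centred in $\mathcal S$ have probability at least $n^{-1/2}$, so $\max_jh_j\le h$ with probability tending to one. Here $N\asymp n$ and $\log n=k^{o(1)}$, so $(\mathcal B)$ holds and Theorem 2 applies. On the other hand, $\Lambda_n'$ is at least of order $npk^{-b}\to\infty$. The uncapped estimator is not even uniformly consistent over these curves.

## 5 Extrapolation and simultaneous confidence intervals

Attach to each $j$ a companion $j'$ with the same curve and bandwidth, and with $1-\alpha_{j'}=(1-\alpha_j)/2$. For any $\beta_j\in[\alpha_j,1)$, put $\lambda_j=\log_2\{(1-\alpha_j)/(1-\beta_j)\}$. We estimate $e(\beta_j|x_j)$ by
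$$\tilde e_j^W=\tilde\theta_j^{\,1-\lambda_j}\,\tilde\theta_{j'}^{\,\lambda_j}.$$
This is the Weissman-type estimator (4.4) of GSU, with a capped anchor and with tail index estimator $\log_2(\tilde\theta_{j'}/\tilde\theta_j)$. We use a uniform second-order condition.

$(\mathcal S)$ There are $\gamma_j>0$ and $A_n$ such that $|y\bar F_j'(y)/\bar F_j(y)+1/\gamma_j|\le A_n$ for $y\ge\theta_j$, and $\sqrt{kL}\,(A_n+\max_j\theta_j^{-1})\to0$.

Define, for $j$ and likewise for $j'$,
$$\hat D_j=\sum_iw_{ij}\big\{1-\alpha_j+(2\alpha_j-1)\mathbb 1_{\{Y_i>\tilde\theta_j\}}\big\},\qquad \hat\varphi_{ij}=\frac{w_{ij}\psi_j(\tilde Y_{ij},\tilde\theta_j)}{\hat D_j\tilde\theta_j}.$$
Let $\hat\Phi_{ij}=(1-\lambda_j)\hat\varphi_{ij}+\lambda_j\hat\varphi_{ij'}$ and $\hat\sigma_j^2=\sum_i\hat\Phi_{ij}^2$. Draw independent standard Gaussian multipliers $g_i$. For $\tau\in(0,1)$, let $\hat c$ be the $(1-\tau)$-quantile of $\max_j|\sum_ig_i\hat\Phi_{ij}|/\hat\sigma_j$ given the data.

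**Theorem 3.** *Assume that the $2N$ targets satisfy the conditions of Theorem 2. Assume also $(\mathcal S)$, unless $\beta_j=\alpha_j$ for all $j$. Then*
$$\mathbb P\left(\left|\log\frac{\tilde e_j^W}{e(\beta_j|x_j)}\right|\le\hat c\,\hat\sigma_j\ \text{ for all }j\right)\to1-\tau.$$
*With probability tending to one, $\hat c\,\hat\sigma_j=O\big((1+\lambda_j)\sqrt{L/k}\big)$ for all $j$.*

No upper bound is placed on the levels $\beta_j$. Unlike Theorem 2 of GSU, this result concerns one specific tail index estimator and requires the extrapolation bias to vanish. In return it is simultaneous, and the intervals can be computed from the data.

## References

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48:1148–1185.

Chao, S.-K., Proksch, K., Dette, H., and Härdle, W. (2017). Confidence corridors for multivariate generalized quantile regression. *J. Bus. Econom. Statist.*, 35:70–85.

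Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.*, 50:2562–2586.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2023). High-dimensional data bootstrap. *Annu. Rev. Stat. Appl.*, 10:427–449.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Daouia, A., Girard, S., and Stupfler, G. (2018). Estimation of tail risk based on extreme expectiles. *J. R. Stat. Soc. B*, 80:263–292.

Daouia, A., Stupfler, G., and Usseglio-Carleve, A. (2023). Inference for extremal regression with dependent heavy-tailed data. *Ann. Statist.*, 51:2040–2066.

Girard, S., Stupfler, G., and Usseglio-Carleve, A. (2022a). Functional estimation of extreme conditional expectiles. *Econom. Stat.*, 21:131–158.

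Girard, S., Stupfler, G., and Usseglio-Carleve, A. (2022b). Nonparametric extreme conditional expectile estimation. *Scand. J. Stat.*, 49:78–115.

Kock, A. B. and Preinerstorfer, D. (2024). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. arXiv:2310.12863.

Kock, A. B. and Preinerstorfer, D. (2025). High-dimensional Gaussian and bootstrap approximations for robust means. Preprint.

Kuchibhotla, A. K., Mukherjee, S., and Banerjee, D. (2021). High-dimensional CLT: improvements, non-uniform extensions and large deviations. *Bernoulli*, 27:192–217.

Li, S. and Peng, L. (2026). Time-varying tails: estimation, inference, and risk measurement. arXiv:2611.06005.

Liu, M. and Lopes, M. E. (2024). Robust max statistics for high-dimensional inference. arXiv:2409.16683.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.*, 7:745–789.

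Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55:819–847.

Padoan, S. A. and Stupfler, G. (2022). Joint inference on extreme expectiles for multivariate heavy-tailed distributions. *Bernoulli*, 28:1021–1048.

Resende, L. (2024). Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085.

Zhang, D. and Wu, W. B. (2017). Gaussian approximation for high dimensional time series. *Ann. Statist.*, 45:1895–1919.

*Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums* (2026). arXiv:2612.20356.

*The optimal rate in the high-dimensional central limit theorem for rectangles* (2026). arXiv:2612.19649.

## A Appendix: proofs

Conditions $(\mathcal K)$, $(\mathcal W)$, $(\mathcal T)$ and $(\mathcal B)$ are in force, $n$ is large, and $c,C$ are positive constants. "With high probability" means with probability tending to one.

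We use Bernstein's inequality in the following form. A sum of independent variables bounded by $u$, with total variance at most $\sigma^2$, is within $C(\sigma\sqrt\ell+u\ell)$ of its mean with probability at least $1-2e^{-3\ell}$. This holds with high probability for $O(e^{2\ell})$ sums at once.

We also use three results on $N$-dimensional vectors, stated in Section 3 of Chernozhukov et al. (2023). The first and third are from Chernozhukov et al. (2022), and the second is Nazarov's inequality.

(G1) Let $V_1,\dots,V_{n'}$ be independent and centred, $n'\ge2$ and $B\ge1$. Suppose $\mathbb Ee^{|V_{ij}|/B}\le2$, $\sum_i\mathbb EV_{ij}^2\ge n'/4$ and $\sum_i\mathbb EV_{ij}^4\le n'B^2$ for all $i,j$. Over rectangles, the law of $\sum_iV_i/\sqrt{n'}$ is within $C\{B^2\log^5(3Nn')/n'\}^{1/4}$ of the Gaussian law with the same covariance.

(G2) If $Z$ is Gaussian with variances at least $1/4$, then $\mathbb P(Z\le t+\varepsilon)-\mathbb P(Z\le t)\le C\varepsilon\sqrt L$ for all $t$ and $\varepsilon>0$. Hence $Z'\approx Z$ and $\max_j|Z_j''-Z_j'|=o_{\mathbb P}(L^{-1/2})$ imply $Z''\approx Z$.

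(G3) Two centred Gaussian laws with variances at least $1/4$, whose covariances differ entrywise by at most $\Delta$, are within $C\sqrt\Delta\,L$ over rectangles.

### A.1 Preliminary results

**Lemma 1.** *The following hold uniformly in $j$ and $i\in I_j$.*

*i) $\theta_j\to\infty$, $\bar F_j(\theta_j)\asymp p$ and $p\le C\theta_j^{-a}$. If $j\in\mathcal E$, then $\bar F_j(\theta_j)\ge(a-1+o(1))(1-\alpha_j)$ and $d_j\asymp p$.*

*ii) The ratio $\bar F(z|X_i)/\bar F_j(z)$ is $1+O(B_n)$ on $[(1-\delta)\theta_j,2\theta_j]$ and $1+o(1)$ on $[\theta_j,k^2\theta_j]$.*

*iii) $\mathbb E[Y_i^q\mathbb 1_{\{Y_i>\lambda\theta_j\}}]\le Cp\theta_j^q\lambda^{q-a}$ for $q\in\{0,1,2\}$ and $1\le\lambda\le k$. If two windows intersect, their targets are of the same order.*

*iv) $v_j^2\asymp k\theta_j^2$ for $j\in\mathcal E$, and $v_j^2\asymp k$ otherwise. Moreover $|\mathbb E\xi_{ij}(Y_i)|\le C\sqrt kB_n/m$.*

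*Proof.* Integrating $(\mathcal T)$ gives, for $y\ge y_0$ and $\lambda\ge1$,
$$\lambda^{-b}\le\frac{\bar F_j(\lambda y)}{\bar F_j(y)}\le\lambda^{-a},\qquad\frac{y\bar F_j(y)}{b-1}\le\mathbb E[(Y-y)_+|X=x_j]\le\frac{y\bar F_j(y)}{a-1}.\tag{A.1}$$
So $\mu_j=\mathbb E(Y|X=x_j)$ is bounded and $\bar F_j(y)\ge cy^{-b}$. A quantile solves $\bar F_j(\theta_j)=1-\alpha_j$, and an expectile solves
$$(2\alpha_j-1)\mathbb E[(Y-\theta_j)_+|X=x_j]=(1-\alpha_j)(\theta_j-\mu_j).\tag{A.2}$$
In both cases $\theta_j\to\infty$ uniformly, and i) follows from (A.1). In particular $\log\theta_j\le C\log(1/p)$.

For $z\ge(1-\delta)\theta_j$, the ratio in ii) lies between $z^{-\omega_j}$ and $z^{\omega_j}$. This proves ii), since $B_n\log k\to0$. It also gives $\bar F(\lambda\theta_j|X_i)\le Cp\lambda^{\omega_j-a}$ for all $\lambda\ge1$. Integrating this bound, and using $k^{\omega_j}\to1$, gives the moments in iii). If also $i\in I_{j'}$ and $\theta_{j'}=\lambda\theta_j$ with $\lambda\ge1$, then $cp\le\bar F(\theta_{j'}|X_i)\le Cp\lambda^{\omega_j-a}$, so $\lambda\le C$.

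For quantiles, iv) follows from ii). For expectiles,
$$\psi_j(y,\theta)=(2\alpha_j-1)(y-\theta)_++(1-\alpha_j)(y-\theta),$$
and this has mean zero at $\theta_j$ given $X=x_j$. Thus
$$|\mathbb E\psi_j(Y_i,\theta_j)|\le\omega_j\int_{\theta_j}^\infty\bar F_j(z)z^{\omega_j}\log z\,dz+Cp\theta_jB_n\le Cp\theta_jB_n.$$
The second moment of $\psi_j(Y_i,\theta_j)$ is at most $Cp\theta_j^2$, by iii) and $r\ge2$. It is at least $\alpha_j^2\theta_j^2\bar F(2\theta_j|X_i)\ge cp\theta_j^2$. This proves iv). □

It follows that $|\xi_{ij}|\le C/\sqrt k$ for $j\notin\mathcal E$, and that
$$|\xi_{ij}(y)|\le\frac C{\theta_j\sqrt k}\big(y\mathbb 1_{\{y>\theta_j\}}+p\theta_j+py_-\big)\qquad(j\in\mathcal E).\tag{A.3}$$

Put $H_j(\theta)=v_j^{-1}\sum_iw_{ij}\psi_j(Y_i,\theta)$. For $j\in\mathcal E$, let $\theta_j(t)=\theta_j+tv_j/(W_jd_j)$. For $j\notin\mathcal E$, define $\theta_j(t)$ by $\bar F_j(\theta_j(t))=1-\alpha_j-tv_j/W_j$.

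Suppose $\ell^5=o(k)$ and $|t|\le4\sqrt\ell$. By (A.1) and Lemma 1, $\theta_j(t)$ is well defined and $|\theta_j(t)/\theta_j-1|\le\rho:=C\sqrt{\ell/k}$. By monotonicity,
$$T_j\le t\iff H_j(\theta_j(t))\le0.\tag{A.4}$$

**Lemma 2.** *Suppose $\ell^5=o(k)$, and put $\eta_n=C(\ell^{3/4}k^{-1/4}+\sqrt kB_n)=o(L^{-1/2})$. With high probability, for all $j$,*
$$\sup_{|z/\theta_j-1|\le\rho}\Big|\sum_iw_{ij}\mathbb 1_{\{Y_i>z\}}-W_j\bar F_j(\theta_j)\Big|\le C\sqrt{k\ell},\tag{A.5}$$
$$\sup_{|t|\le3\sqrt\ell}|H_j(\theta_j(t))-S_j+t|\le\eta_n.\tag{A.6}$$

*Proof.* At $z=(1\pm\rho)\theta_j$, the mean of the sum in (A.5) is $W_j\bar F_j(\theta_j)+O(k\rho+kB_n)$. Bernstein's inequality at these two points and monotonicity in $z$ give (A.5).

For $j\in\mathcal E$, we have $W_jd_j\asymp k$, so (A.5) yields
$$H_j(\theta_j)-H_j(\theta_j(t))=\frac1{v_j}\int_{\theta_j}^{\theta_j(t)}\sum_iw_{ij}\big\{1-\alpha_j+(2\alpha_j-1)\mathbb 1_{\{Y_i>z\}}\big\}dz=t\,(1+O(\rho)).$$
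Since $H_j(\theta_j)=S_j+O(\sqrt kB_n)$, (A.6) follows.

For $j\notin\mathcal E$, Lemma 1 ii) gives $\mathbb EH_j(\theta_j(t))=-t+O(\sqrt kB_n)$. The variable $H_j(\theta_j(t))-\mathbb EH_j(\theta_j(t))-S_j$ is a centred sum of terms bounded by $C/\sqrt k$, with total variance at most $C\rho$. With high probability it is $O(\ell^{3/4}k^{-1/4})$ for all $j$ and all $t\in k^{-1}\mathbb Z$ with $|t|\le4\sqrt\ell$. Monotonicity of $t\mapsto H_j(\theta_j(t))$ extends the bound between grid points. □

**Lemma 3.** *Let $(\zeta_i,\zeta_i^\circ)$, $i\le n$, be independent pairs of vectors in $\mathbb R^N$ such that, for all $i$ and $j$,*
$$\sum_i\operatorname{Var}\zeta_{ij}=1,\qquad|\zeta_{ij}^\circ|\le u,\qquad\sum_i\mathbb E(\zeta_{ij}-\zeta_{ij}^\circ)^2\le\delta_n^2.$$
*Let $Z$ and $Z^\circ$ be centred Gaussian, with the covariances of $\sum_i\zeta_i$ and $\sum_i\zeta_i^\circ$. If $u^2L^5\to0$ and $\delta_nL\to0$, then $\sum_i(\zeta_i^\circ-\mathbb E\zeta_i^\circ)\approx Z^\circ\approx Z$.*

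*Proof.* Take $(Z,Z^\circ)$ jointly Gaussian with the covariance of the pair of sums. Then $\mathbb E\max_j|Z_j-Z_j^\circ|\le C\delta_n\sqrt L=o(L^{-1/2})$, so $Z^\circ\approx Z$ by (G2).

To avoid a factor $\log n$, we group the summands. Run through the indices $i$, closing a block as soon as the sum of $\sum_j\operatorname{Var}\zeta_{ij}^\circ$ over the block reaches $u^2$. After adding empty blocks, there are $n'=\lceil2N/u^2\rceil+1$ of them. Each coordinate of a centred block sum has a variance $\sigma^2\le2u^2$ and a fourth moment at most $10u^2\sigma^2$. By Bernstein's inequality, its exponential Orlicz norm is at most $Cu$. Apply (G1) to the block sums multiplied by $\sqrt{n'}$, with $B=Cu\sqrt{n'}$. The error is at most $C\{u^2\log^5(3N/u)\}^{1/4}\to0$. □

The next lemma controls small Gaussian probabilities in relative terms. Non-uniform anti-concentration bounds in a similar spirit appear in Kuchibhotla et al. (2021). Write $\bar\Phi$ for the standard Gaussian survival function.

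**Lemma 4.** *Let $Z$ be a centred Gaussian vector with unit variances. If $t_j\le t^*$ for all $j$ and $0<s\le t^*$, then*
$$\mathbb P(\exists j:Z_j>t_j-s)\le\frac{\mathbb P(\exists j:Z_j>t_j)}{\bar\Phi(2\sqrt{st^*})}.$$

*Proof.* Let $\varrho=s/t^*$ and realize $Z$ as $\sqrt{1-\varrho}\,Z'+\sqrt\varrho\,Z''$, where $Z',Z''$ are independent copies of $Z$. If $Z_j'>t_j-s$, then
$$\sqrt{1-\varrho}\,Z_j'\ge Z_j'\wedge t^*-\varrho t^*>t_j-2s.$$
Given $Z'$, choose the first such $j$. Then $Z_j>t_j$ as soon as $Z_j''\ge2s/\sqrt\varrho=2\sqrt{st^*}$. □

### A.2 Proofs of main results

**Proof of Theorem 1 i).** We use the single large jump mechanism (Nagaev, 1979). Here $\ell\asymp\log k$. Suppose $\Lambda_n\ge c$ along a subsequence. For each $i$ contributing to $\Lambda_n$, let $j(i)$ attain the maximum, and put
$$E_i=\{Y_i>C_1\theta_{j(i)}\sqrt{k\log k}\}.$$
Choose $C_1$ so large that the $i$th centred summand of $S_{j(i)}$ exceeds $4\sqrt\ell$ on $E_i$. By (A.1) and Lemma 1, $\sum_i\mathbb P(E_i)$ is bounded away from zero and $\max_i\mathbb P(E_i)\to0$. We can thus keep a subset of indices over which $P_n=\sum_i\mathbb P(E_i)$ lies in $[c',1/2]$, for some $c'>0$.

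Let $E_i'$ be the event that the other summands of $S_{j(i)}$ add up to more than $-\sqrt\ell$. It is independent of $E_i$, and has probability at least $1-1/\ell$ by Chebyshev's inequality. The $E_i$ are independent, so Bonferroni's inequality gives
$$\mathbb P\big(\max_jS_j>3\sqrt\ell\big)\ge\mathbb P\Big(\bigcup_i(E_i\cap E_i')\Big)\ge P_n(1-1/\ell)-P_n^2/2\ge c'/2.$$
By (A.4) and (A.6), $\mathbb P(\max_jT_j>2\sqrt\ell)\ge c'/2-o(1)$. But $\mathbb P(\max_jG_j>2\sqrt\ell)\le Ne^{-2\ell}\to0$, so $T\not\approx G$. □

**Proof of Theorem 1 ii).** Assume $\Lambda_n\to0$. It suffices to prove $S\approx G$. Indeed, $\max_j|S_j|\le2\sqrt\ell$ then holds with high probability. Taking $t=S_j\pm2\eta_n$ in (A.4) and (A.6) gives $\max_j|T_j-S_j|\le2\eta_n$, and (G2) concludes.

*Step 1: removing the jumps.* Let $\nu_n$ denote the left-hand side of (3.1), and put
$$u=L^{-3}\max\{\nu_n^{1/(2r)},1/\log k\}.$$
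Then
$$u^2L^5\to0,\qquad u\ge c(\log k)^{-4},\qquad Np^{r-1}k^{1-r/2}u^{-r}\to0.\tag{A.7}$$
We only consider observations lying in some window. Let $\theta_i^*=\min\{\theta_j:j\in\mathcal E,\ i\in I_j\}$, with $\min\emptyset=\infty$. Call $i$ a *right jump* if $Y_i>u\sqrt k\,\theta_i^*$, and a *left jump* if $Y_i<-u\sqrt k/p$. By Lemma 1 iii), the probability $\pi_i$ of a right jump satisfies
$$\pi_i\le Cp(u\sqrt k)^{-a}\le k^{-c_*}/m,\qquad c_*=(a-2)/4.\tag{A.8}$$
The probability that there is any left jump is at most $CNm(u\sqrt k/p)^{-r}$, which tends to zero by (A.7).

Let $J_i$ indicate a jump of either kind. We condition on the jumps, a familiar device; see arXiv:2612.20356 for a recent use. Enlarging the probability space, write $Y_i=(1-J_i)Y_i^\circ+J_iY_i^\dagger$. Here all the $J_i,Y_i^\circ,Y_i^\dagger$ are independent, and $Y_i^\circ$ and $Y_i^\dagger$ follow the law of $Y_i$ given $J_i=0$ and $J_i=1$ respectively.

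By (A.3), $|\xi_{ij}(Y_i^\circ)|\le Cu$. By (A.3), Lemma 1 iii) and the moment bound on $Y_-$,
$$Q_j:=\sum_{i\in I_j}\mathbb E\big[(\xi_{ij}(Y_i)^2+u^2)J_i\big]\le Cu^2\big\{k(u\sqrt k)^{-a}+p^{r-1}k^{1-r/2}u^{-r}\big\}=o(u^2).$$
Consequently,
$$\sum_i\mathbb E\{\xi_{ij}(Y_i)-\xi_{ij}(Y_i^\circ)\}^2\le CQ_j\le u^2,\qquad\sum_i\mathbb E|\xi_{ij}(Y_i)-\xi_{ij}(Y_i^\circ)|\le CQ_j/u\le u.$$
Let $S_j^\circ=\sum_i\{\xi_{ij}(Y_i^\circ)-\mathbb E\xi_{ij}(Y_i^\circ)\}$. Lemma 3 gives $S^\circ\approx G$.

*Step 2: the size of the jumps.* Fix $\varepsilon\in(0,1)$. By (A.1) and Lemma 1 ii),
$$\mathbb P\big(\exists i:Y_i>\varepsilon\theta_i^*\sqrt{k\log k}\big)\le2\varepsilon^{-b}\Lambda_n\to0.$$
By (A.8), the probability that some window contains $R$ or more right jumps is at most $N(Ck^{-c_*})^R$. This tends to zero for a large fixed $R$.

Let $\mathcal H$ be the set of $j$ whose window contains a right jump. It is independent of $S^\circ$. With high probability, for all $j$,
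$$|S_j-S_j^\circ|\le u+s\mathbb 1_{\{j\in\mathcal H\}},\qquad s=C_2\varepsilon\sqrt{\log k},\tag{A.9}$$
where $C_2$ does not depend on $\varepsilon$.

*Step 3: the location of the jumps.* Replace every vector $Z$ by $(Z,-Z)$, giving both copies of a coordinate the same window. It is then enough to consider events $\{Z\le t\}$. Fix $\tau\in(0,1)$, and first suppose $\mathbb P(G\le t)\ge\tau$.

Take $G$ independent of $\mathcal H$. Combine (A.9), Step 1 conditionally on $\mathcal H$, and (G2). Uniformly in $t$, this gives
$$\mathbb P(G\le t-s\mathbb 1_{\mathcal H})-o(1)\le\mathbb P(S\le t)\le\mathbb P(G\le t+s\mathbb 1_{\mathcal H})+o(1).$$
Put $t^*=2\sqrt\ell$, $\bar t_j=t_j\wedge t^*$, and
$$f_i(s)=\mathbb P\big(G_j>\bar t_j-s\text{ for some }j\text{ with }i\in I_j\big).$$
A union bound over the position of a right jump gives
$$|\mathbb P(S\le t)-\mathbb P(G\le t)|\le\mathbb P(\exists j\in\mathcal H:G_j>t_j-s)+o(1)\le\sum_i\pi_if_i(s)+o(1).\tag{A.10}$$

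By $(\mathcal O)$ and greedy colouring, the observations split into at most $mD_n$ classes of pairwise unlinked elements. Coordinates of $G$ with disjoint windows are uncorrelated. The events defining $f_i(0)$ are therefore independent within each class $\mathcal C$. Since $2N\bar\Phi(t^*)\to0$,
$$\tau/2\le\mathbb P(G\le\bar t)\le\prod_{i\in\mathcal C}(1-f_i(0))\le\exp\Big(-\sum_{i\in\mathcal C}f_i(0)\Big).$$
Hence $\sum_if_i(0)\le mD_n\log(2/\tau)$.

For small $\varepsilon$ we have $s\le t^*$ and $st^*\le C\varepsilon\log k$. Lemma 4 and the bound $\bar\Phi(z)\ge ce^{-z^2}$ give $f_i(s)\le Ck^{C_3\varepsilon}f_i(0)$, with $C_3$ independent of $\varepsilon$. By (A.8),
$$\sum_i\pi_if_i(s)\le CD_nk^{-c_*+C_3\varepsilon}\log(2/\tau).$$
This tends to zero once $\varepsilon<c_*/C_3$. So (A.10) tends to zero uniformly over these $t$.

If instead $\mathbb P(G\le t)<\tau$, increase all coordinates of $t$ by the same amount until this probability equals $\tau$. The case just treated gives $\mathbb P(S\le t)\le\tau+o(1)$. As $\tau$ is arbitrary, $S\approx G$. □

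**Proof of Corollary 1.** By Lemma 1 i), $\bar F_j(\theta_j\sqrt{k\log k})\asymp p(k\log k)^{-1/(2\gamma)}$. Sum over $i\in\bigcup_jI_j$ and use $p=k/m$. □

**Proof of Proposition 1.** Let $j=j(i)$ attain the maximum in $\Lambda_n'$. Put $E_i=\{Y_i>C_1k\theta_j\}$, and let $E_i'$ be the event $\sum_{i'\in I_j\setminus\{i\}}(Y_{i'})_-\le m\theta_j$. These two events are independent. By Markov's inequality, $\mathbb P(E_i')\to1$ uniformly.

Since $\psi_j(y,2\theta_j)\ge-(1-\alpha_j)(2\theta_j+y_-)$, on $E_i\cap E_i'$ we have
$$v_jH_j(2\theta_j)\ge c(C_1k-2)\theta_j-Ck\theta_j>0$$
for large $C_1$. Thus $\hat\theta_j>2\theta_j$ on this event. The Bonferroni argument in the proof of Theorem 1 i) completes the proof. □

**Proof of Theorem 2.** Now put
$$u=M/\sqrt k,\qquad\chi=\sqrt kM^{1-a},\qquad\delta_n^2=u\chi+u^2\ell.$$
By (4.1), $u\ell^{5/2}\to0$ and $\chi\sqrt\ell\to0$. Hence $M\to\infty$, $\ell^5=o(k)$ and $\delta_n\ell\to0$.

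By Lemma 1 i)–iii), the mean of $\sum_iw_{ij}\mathbb 1_{\{Y_i>z\}}-(1-\alpha_j)W_j$ is at least $ck$ at $z=\theta_j$. It is at most $-ck$ at $z=C\theta_j$ for large $C$. By Bernstein's inequality, $\theta_j\le\hat q_j\le C\theta_j$ for all $j$ with high probability.

Let $Y_{ij}^\circ$ be $Y_i$ clipped to the deterministic interval $[-M\theta_j/p,M\theta_j]$. Put $\xi_{ij}^\circ=\xi_{ij}(Y_{ij}^\circ)$ and $S_j^\circ=\sum_i(\xi_{ij}^\circ-\mathbb E\xi_{ij}^\circ)$. Then $|\xi_{ij}^\circ|\le Cu$. By Lemma 1 iii) and $r\ge a$,
$$\sum_i\mathbb E|\xi_{ij}(Y_i)-\xi_{ij}^\circ|\le C\chi,\qquad\sum_i\mathbb E\{\xi_{ij}(Y_i)-\xi_{ij}^\circ\}^2\le CM^{2-a}=Cu\chi.\tag{A.11}$$
Lemma 3 gives $S^\circ\approx G$.

A response in $I_j$ leaves the deterministic interval with probability at most $CpM^{-a}$. With high probability, no window contains more than $C(kM^{-a}+\ell)$ such responses. For these, $|\xi_{ij}(\tilde Y_{ij})-\xi_{ij}^\circ|\le Cu$, and for the others the difference vanishes. Thus, for all $j$,
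$$\sum_i|\xi_{ij}(\tilde Y_{ij})-\xi_{ij}^\circ|\le C(\chi+u\ell),\qquad\sum_i\{\xi_{ij}(\tilde Y_{ij})-\xi_{ij}^\circ\}^2\le C\delta_n^2.\tag{A.12}$$

Let $\tilde H_j$ be $H_j$ computed from the capped data. Between the two caps, $\tilde H_j(\theta)-H_j(\theta)$ does not depend on $\theta$. Use (A.6) at $t$ and at $0$, then (A.11), (A.12) and Lemma 1 iv). For $|t|\le3\sqrt\ell$, we obtain
$$\tilde H_j(\theta_j(t))=\tilde H_j(\theta_j)-t+O(\eta_n)=S_j^\circ-t+O(\eta_n+\chi+u\ell).$$
The equivalence (A.4) also holds for $\tilde T_j$ and $\tilde H_j$. Since $\max_j|S_j^\circ|\le2\sqrt\ell$ with high probability,
$$\max_j|\tilde T_j-S_j^\circ|=o_{\mathbb P}(L^{-1/2}).\tag{A.13}$$
By (G2), $\tilde T\approx G$.

For the stated choice of $M$, the first quantity in (4.1) is $1/\log k$. The second is $k^{(2-a)/2}\ell^{(5a-4)/2}(\log k)^{a-1}$, which tends to zero under the condition on $\kappa$. □

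**Proof of Theorem 3.** We keep the notation of the previous proof. Put $s_j=v_j/(W_jd_j\theta_j)\asymp k^{-1/2}$ and
$$\sigma_j^2=\operatorname{Var}\{(1-\lambda_j)s_jS_j+\lambda_js_{j'}S_{j'}\}.$$

*Step 1: nondegeneracy.* By (A.1), the function $\Psi(y)=\mathbb E[(Y-y)_+|X=x_j]/y$ satisfies $\Psi(\lambda y)\ge\lambda^{-b}\Psi(y)$ for $\lambda\ge1$. By (A.2), $\Psi(\theta_{j'})/\Psi(\theta_j)\to1/2$. Together with Lemma 1 iii), this gives $(1+c)\theta_j\le\theta_{j'}\le C\theta_j$.

For $i\in I_j$, the response $Y_i$ therefore falls in each of $((\theta_j+\theta_{j'})/2,\theta_{j'}]$ and $(2\theta_{j'},3\theta_{j'}]$ with probability at least $cp$. On the first interval, $\xi_{ij}\ge c/\sqrt k$ and $|\xi_{ij'}|\le Cp/\sqrt k$. On the second, $\xi_{ij'}\ge c/\sqrt k$ and $|\xi_{ij}|\le C/\sqrt k$. The means are negligible by Lemma 1 iv). Hence $\operatorname{Var}(z_1S_j+z_2S_{j'})\ge c(z_1^2+z_2^2)$ for all real $z_1,z_2$, and $\sigma_j\asymp(1+\lambda_j)/\sqrt k$. The linear map
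$$(\mathcal Az)_j=\{(1-\lambda_j)s_jz_j+\lambda_js_{j'}z_{j'}\}/\sigma_j$$
thus has bounded coefficients. By (A.11) and Lemma 3, $\mathcal AS^\circ\approx\mathcal AG$.

*Step 2: extrapolation bias.* Under $(\mathcal S)$, put $\bar A=A_n+\max_j\theta_j^{-1}$. For $y\ge\theta_j$,
$$\mathbb E[(Y-y)_+|X=x_j]=\frac{y\bar F_j(y)}{1/\gamma_j-1}(1+O(A_n)).$$
Since $p\le C/\theta_j$, (A.2) gives $\bar F_j(e(\beta|x_j))=(1-\beta)(1/\gamma_j-1)(1+O(\bar A))$, uniformly in $\beta\ge\alpha_j$. Integrating $(\mathcal S)$ between two such expectiles yields
$$\log\frac{e(\beta_j|x_j)}{\theta_j}=\gamma_j\lambda_j\log2+O((1+\lambda_j)\bar A),\qquad\log\frac{\theta_{j'}}{\theta_j}=\gamma_j\log2+O(\bar A).$$
So $\log e(\beta_j|x_j)$ differs from $(1-\lambda_j)\log\theta_j+\lambda_j\log\theta_{j'}$ by $o(\sigma_jL^{-1/2})$. When $\beta_j=\alpha_j$, the difference is zero without $(\mathcal S)$.

With high probability, $\log(\tilde\theta_j/\theta_j)=s_j\{\tilde T_j+O(\ell/\sqrt k)\}$ for all $j$. By (A.13), Step 1 and (G2),
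$$\Big(\sigma_j^{-1}\log\{\tilde e_j^W/e(\beta_j|x_j)\}\Big)_j\approx\mathcal AG.\tag{A.14}$$

*Step 3: the multipliers.* All bounds in this step hold with high probability, and $\|\cdot\|$ is the Euclidean norm in the index $i$. Let $Z_{ij}=(\mathcal A\xi_{i\cdot}^\circ)_j$.

The products $Z_{ij}Z_{il}$ are bounded by $Cu^2$ and have total variance at most $Cu^2$. By (A.11) and Lemma 1 iv), $\sum_i|\mathbb EZ_{ij}\,\mathbb EZ_{il}|\le Cu$. Bernstein's inequality gives
$$\max_{j,l}\Big|\sum_iZ_{ij}Z_{il}-\operatorname{Cov}\big((\mathcal AS^\circ)_j,(\mathcal AS^\circ)_l\big)\Big|\le Cu\sqrt\ell=o(L^{-2}).$$
By (G3) and Lemma 3, $(\sum_ig_iZ_{ij})_j\approx\mathcal AG$ conditionally on the data, in probability. Also $\|Z_{\cdot j}\|=1+O(\delta_n)$, and in the same way $\|\xi_{\cdot j}^\circ\|=O(1)$.

Next, $\tilde\theta_j/\theta_j=1+O(\rho)$, and $\hat D_j/(W_jd_j)=1+O(\rho)$ by (A.5). Moreover,
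$$|\psi_j(\tilde Y_{ij},\tilde\theta_j)-\psi_j(\tilde Y_{ij},\theta_j)|\le\rho\theta_j\big(\mathbb 1_{\{Y_i>(1-\rho)\theta_j\}}+Cp\big).$$
Combining these facts with (A.5), (A.12) and $\rho\le C\delta_n$ gives $\|\hat\varphi_{\cdot j}/s_j-\xi_{\cdot j}^\circ\|\le C\delta_n$. Therefore
$$\hat\sigma_j/\sigma_j=1+O(\delta_n),\qquad\|\hat\Phi_{\cdot j}/\hat\sigma_j-Z_{\cdot j}\|\le C\delta_n.$$
Replacing $Z_{ij}$ by $\hat\Phi_{ij}/\hat\sigma_j$ changes the multiplier sums by at most $C\delta_n\sqrt L$, in conditional mean of the maximum. Replacing $\sigma_j$ by $\hat\sigma_j$ changes (A.14) by $O_{\mathbb P}(\delta_n\sqrt\ell)$. Both changes are negligible with respect to $L^{-1/2}$, so by (G2) both vectors remain close to $\mathcal AG$.

The distribution function of $\max_j|(\mathcal AG)_j|$ is continuous. For every small $\varepsilon>0$, $\hat c$ thus lies with high probability between its quantiles of orders $1-\tau-\varepsilon$ and $1-\tau+\varepsilon$. The coverage statement follows. Finally, a union bound gives $\hat c\le\sqrt{2\log(2N/\tau)}$, and Step 1 gives the stated width. □
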